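# How Many Candidates Does a Hard-Constraint Layer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

CAffNet enforces $m$ input-dependent affine constraints on an $n$-dimensional network output by generating $\Phi(m,n)=\sum_{r=0}^{n}\binom mr$ closed-form candidates and selecting a feasible one. We ask whether better formulas could shorten this list. We prove that not one candidate can be saved if the layer may amplify the network's error by at most a constant factor, however large. This holds even when each candidate reads all constraints and uses arbitrarily many arithmetic operations, pseudoinverses and analytic neural networks. Feasibility alone requires $\binom mn$ candidates, up to a factor $n+1$. If candidates may also use nonsmooth functions of $k$ constraints at a time, both lower bounds persist with $(m-k,n-k)$ in place of $(m,n)$, and at $k=n$ one candidate suffices. For a constant constraint matrix, the two optimal lengths drop to $1$ and $m+1$.

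## 1. Introduction

A neural network used in a safety-critical system often has to satisfy constraints $A(x)y\le b(x)$ for every input $x$. Closed-form layers are an attractive way to ensure this, because they involve neither a solver tolerance nor a stopping rule.

HardNet (Min & Azizan, 2025) uses a single correction, but it requires $A(x)$ to have full row rank. CAffNet (Zhao et al., 2026a) removes this restriction by computing one candidate for each set of at most $n$ constraints and keeping the nearest feasible one. However, its list is exponentially long when $m$ and $n$ grow together. CAffNet-Lite (Zhao et al., 2026b) drops the sets of intermediate size, but it retains $\binom mn$ vertex candidates. Each of these candidates reads at most $n$ constraints, so one may hope that a few formulas reading all of them could do the same job.

Existing lower bounds do not decide this question. Exact solutions of parametric linear and quadratic programs can have exponentially many pieces (Murty, 1980; Gärtner et al., 2012), but a constraint layer need not compute an optimum. Work on approximation sets (Nemesch et al., 2026) and on $K$-adaptability (Kurtz, 2024) counts fixed solutions or bases, whereas our candidates are nonlinear functions of the data. Cucker and Grigoriev (1999) bound algebraic computation trees that approximate a prescribed piecewise polynomial function, whereas we accept any feasible output. In the other direction, Mestres et al. (2025) obtain a single smooth selection on strictly feasible instances, but it is defined by a minimization problem.

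To our knowledge, the bounds in Table 1 are the first lower bounds for lists of general closed-form candidates.

**Table 1.** Minimum number of candidates for $m\ge n$ and any constant $C>1$. A $C$-stable list contains a feasible point at most $C$ times as far from the network output as the exact projection.

| Candidates may use | Feasible list | $C$-stable list |
|---|---|---|
| Arithmetic, pseudoinverses, analytic networks | between $\frac1{n+1}\binom mn$ and $\binom mn$ | exactly $\Phi(m,n)$ |
| The above, and nonsmooth functions of $k$ constraints | at least $\frac1{n-k+1}\binom{m-k}{n-k}$ | at least $\Phi(m-k,n-k)$ |
| The same with $k=n$ | $1$ | $1$ |
| Rational formulas for one constant $A$ | $1$ | exactly $m+1$ in the worst case |

Our contributions are the following.

1. **Exact optimality of the constraint decomposition.** CAffNet has a shortest stable list among all candidates built from arithmetic, pseudoinverses and analytic networks.
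2. **Lower bounds for feasibility and for nonsmooth features.** Exponentially many candidates remain necessary without any accuracy requirement, even if row normalization and HardNet-type corrections are allowed.
3. **Short lists.** The obstruction disappears with nonsmooth functions of $n$ constraints, and also when $A$ is constant.

## 2. Preliminaries

### 2.1 Notation

Norms are Euclidean, and $m,n\ge1$. An *instance* is a triple $\xi=(A,b,f)\in\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$, where $f$ is the unconstrained network output. We write
$$\mathcal S(\xi)=\{y:Ay\le b\},\qquad d(\xi)=\operatorname{dist}(f,\mathcal S(\xi)).$$
The instance is *feasible* if $\mathcal S(\xi)\neq\emptyset$, and *strictly feasible* if $Ay<b$ is solvable. For fixed $A$, the feasible $b$ form a convex set whose interior points are strictly feasible. Hence almost every feasible instance is strictly feasible.

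The rows of $A$ are $a_i^\top$, and $(A_\gamma,b_\gamma)$ is the sub-constraint indexed by $\gamma\subseteq\{1,\dots,m\}$. "Analytic" means real analytic. We use two standard facts. A nonzero analytic function on a connected open set vanishes only on a null set. A semialgebraic function is analytic on a dense open set (Bochnak et al., 1998).

### 2.2 The CAffine Layer

The candidates of CAffNet are $f$ and
$$\mathcal P_\gamma=f-A_\gamma^\dagger(A_\gamma f-b_\gamma)+(I-A_\gamma^\dagger A_\gamma)w,\qquad 1\le|\gamma|\le\min(m,n),\tag{1}$$
where $w$ is the output of a second network. There are $\Phi(m,n)$ candidates in total. We need the following standard active-set fact.

**Lemma 2.1 (Projection as a Candidate).** Let $\xi$ be feasible with $f\notin\mathcal S(\xi)$, and let $y^*$ be the projection of $f$ onto $\mathcal S(\xi)$. There is a set $\gamma$ of linearly independent rows such that $y^*$ equals $\mathcal P_\gamma$ with $w=0$, and $y^*$ is also the projection of $f$ onto $\{y:A_\gamma y\le b_\gamma\}$.

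Indeed, the optimality conditions and Carathéodory's theorem give independent rows with $A_\gamma y^*=b_\gamma$ and $f-y^*=A_\gamma^\top\lambda$, $\lambda\ge0$. Both claims follow.

## 3. Methods

We first define which candidates count as closed-form. We then reduce lists of formulas to lists of points, which gives the lower bounds. Finally, we construct short lists in two settings.

### 3.1 Formulas and Candidate Lists

A function is *meromorphic at* $\xi$ if, on some open ball around $\xi$, it agrees almost everywhere with $G/H$, where $G,H$ are analytic and the scalar function $H$ is not identically zero.

**Definition 3.1 (Formula of Order $k$).** Let $0\le k\le\min(m,n)$. A function of the instance is a *formula of order $k$* if there is a dense open set $U\subseteq\mathbb R^{k\times n}\times\mathbb R^k\times\mathbb R^n$ such that the function is meromorphic at every instance satisfying
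$$(A_\gamma,b_\gamma,f)\in U\quad\text{for all }|\gamma|=k.$$

There is no restriction on size or depth. The following have order $k$:

- **(i)** Any function of $f$ and at most $k$ constraints that is analytic on a dense open set. Examples are ReLU networks and exact projections onto $k$ constraints.
- **(ii)** Any everywhere analytic function of the whole instance and of finitely many functions of type (i). Examples are networks with tanh, GELU or softmax attention.
- **(iii)** Sums, products, quotients and pseudoinverses of formulas of order $k$, where division by zero returns zero.

The claim about pseudoinverses holds because a meromorphic matrix has constant rank almost everywhere on a ball, and the pseudoinverse is a rational function on matrices of a given rank (Decell, 1965). In particular, the candidates (1) have order $0$ for fixed $w$. Row normalization and the HardNet correction have order $1$.

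**Definition 3.2 (Feasible and Stable Lists).** A list of $\mathbb R^n$-valued formulas $\varphi_1,\dots,\varphi_N$ is *feasible* if, for almost every feasible $\xi$, some $\varphi_j(\xi)$ lies in $\mathcal S(\xi)$. It is *$C$-stable* if $j$ can be chosen so that also
$$\|\varphi_j(\xi)-f\|\le C\,d(\xi).\tag{2}$$
The minimum lengths of such lists of order $k$ are denoted by $N_k(m,n)$ and $N_k^C(m,n)$.

The selection rule is unrestricted, and $C$ may depend arbitrarily on $m$ and $n$. A guarantee that holds for all network weights holds in particular for constant $w$, so feasibility lower bounds also cover layers with trainable auxiliary terms.

Stability is the property that passes the network's accuracy through the layer. If the output $y$ satisfies (2), then
$$\|y-f_t\|\le(1+C)\|f-f_t\|\quad\text{for every target }f_t\in\mathcal S(\xi).$$
Conversely, such a bound with constant $K$ implies (2) with $C=K+1$. The universal approximation argument of Zhao et al. (2026a) proceeds through an estimate of this kind.

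### 3.2 Reduction to Hyperplane Arrangements

Let $h_1,\dots,h_{m'}$ be affine functions on $\mathbb R^{n'}$. For $\sigma\in\{\pm1\}^{m'}$, put
$$R_\sigma=\{u:\sigma_ih_i(u)>0\text{ for all }i\}.$$
A non-empty $R_\sigma$ is called a *cell*. We identify $u$ with the projective point $[1:u]$ and extend each $h_i$ to a linear function of $Y=(Y_0,\dots,Y_{n'})$. The closure of a cell in $\mathbb{RP}^{n'}$ is
$$K_\sigma=\{[Y]:Y\ne0,\ Y_0\ge0,\ \sigma_ih_i(Y)\ge0\text{ for all }i\}.$$

**Lemma 3.3 (From Formulas to Points).** Let $k<\min(m,n)$, $m'=m-k$ and $n'=n-k$. Suppose that a feasible list of $N$ formulas of order $k$ exists. Then, for any affine $h_1,\dots,h_{m'}$ on $\mathbb R^{n'}$, there are points $p_1,\dots,p_N\in\mathbb{RP}^{n'}$ such that the closure $K_\sigma$ of each cell contains some $p_j$. If the list is $C$-stable, this $p_j$ can be chosen in $\mathbb R^{n'}$ with
$$\|p_j\|\le C\operatorname{dist}(0,R_\sigma).$$

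The proof is in Appendix A. To see the idea for $k=0$, consider the constraints $s_ih_i(y)\ge0$. The signs of the $s_i$ select the cell. When the $s_i$ tend to zero at incommensurable rates, each formula has a projective limit that does not depend on those signs. This device comes from the theory of fans in real algebraic geometry (Andradas et al., 1996); see also Rabin (1972) for an early lower bound on sign tests. For $k>0$, we spend $k$ constraints and $k$ dimensions to hide the degeneration from every sub-constraint of size $k$.

### 3.3 Lower Bounds

**Theorem 3.4 (Optimality of CAffNet).** For all $m,n\ge1$ and every $C\ge1$,
$$N_0^C(m,n)=\Phi(m,n),$$
and CAffNet with $w=0$ attains this length. More generally, for $0\le k\le\min(m,n)$,
$$N_k^C(m,n)\ge\Phi(m-k,n-k).$$

Appendix B proves this by constructing an arrangement whose cells all lie at widely separated distances from the origin.

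As a consequence, CAffNet-Lite with fixed $w$ is not $C$-stable for any $C$ when $3\le n\le m$. Replacing its candidates by other formulas of order $0$ cannot change this. This is consistent with the approximation result of Zhao et al. (2026b), which trains $w$ for a given target.

Dropping stability still leaves a long list.

**Theorem 3.5 (Cost of Feasibility).** For $0\le k\le n\le m$,
$$\frac1{n-k+1}\binom{m-k}{n-k}\le N_k(m,n)\le\binom mn.$$

The proof, in Appendix C, uses an arrangement with many pairwise disjoint closed cells. It adapts the cyclic-group arrangements of Füredi and Palásti (1984) and the residue-class codes of Graham and Sloane (1980). Related higher-dimensional configurations appear in Lin and Swanepoel (2020).

### 3.4 Short Lists

At $k=n$ both lower bounds equal one. This value is attained.

**Theorem 3.6 (One Formula of Order $n$).** For $m\ge n$ and $C>1$, we have $N_n(m,n)=N_n^C(m,n)=1$.

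Now let $A$ be fixed, and apply Definition 3.2 to almost every feasible $(b,f)$.

**Theorem 3.7 (Constant Constraint Matrix).** For each $A\in\mathbb R^{m\times n}$, one rational function of $(b,f)$ forms a feasible list. For each $C>1$, there is a $C$-stable list of $m+1$ rational functions. If $Av<0$ is solvable, no shorter list of rational functions is $C$-stable for any $C$.

Both theorems are proven in Appendix D. The first assertion of Theorem 3.7 is closely related to the existence of rational barycentric coordinates on polytopes (Warren, 1996).

**Remark 3.8 (Scalability).** These results count candidates, not arithmetic operations. The formulas of Theorems 3.6 and 3.7 can be very large, and we do not claim that they are efficient. Conversely, the lower bounds do not restrict solvers that branch repeatedly on quantities depending on many constraints. They show that a general-purpose layer with a short list needs some non-meromorphic operation involving many constraints before its final selection.

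## 4. Examples

Table 2 evaluates the bounds. The first two rows have the dimensions of the unicycle and learned-solver experiments of Zhao et al. (2026a). The bounds concern layers that accept all instances of these dimensions. A layer tailored to one structured problem may need fewer candidates.

**Table 2.** Numbers of candidates. The last row is rounded down.

| $(m,n)$ | Stable, order 0 | Stable, order 1 | Feasible, order 0 | Feasible, order 1 |
|---|---|---|---|---|
| $(13,2)$ | $92$ | $\ge13$ | $\ge26$ | $\ge6$ |
| $(11,5)$ | $1024$ | $\ge386$ | $\ge77$ | $\ge42$ |
| $(60,20)$ | $7.7\times10^{15}$ | $\ge2.4\times10^{15}$ | $\ge1.9\times10^{14}$ | $\ge6.9\times10^{13}$ |

## 5. Conclusion

The enumeration in CAffNet is exactly as long as bounded error amplification requires for formulas of order $0$. Its vertex candidates are optimal for feasibility up to a factor $n+1$. The blow-up comes from the input dependence of $A$, and it survives nonsmooth processing of small groups of constraints. We have not closed the factor $n+1$, and we do not know whether the exponent $n-k$ of $m$ in our bounds is optimal for $0<k<n$.

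## Appendix A. Proof of Lemma 3.3 (From Formulas to Points)

We start with two observations.

**Removing the null set.** Suppose that $\varphi_j=G_j/H$ almost everywhere on an open set, for all $j$, with $G_j,H$ analytic. Then the points $G_j/H$ satisfy the guarantee of Definition 3.2 at *every* strictly feasible $\xi$ in this set with $H(\xi)\ne0$.

To see this, approach $\xi$ by instances at which the identities and the guarantee hold. Pass to a subsequence on which the successful index $j$ is constant. Feasibility passes to the limit. In the stable case, any strictly feasible point $q$ of $\xi$ is feasible for all nearby instances. Therefore $\|G_j(\xi)/H(\xi)-f\|\le C\|q-f\|$. Such $q$ are dense in $\mathcal S(\xi)$, which gives (2).

**Leading monomials.** Fix positive numbers $\nu_1,\nu_2,\dots$ that are linearly independent over $\mathbb Q$, and put
$$s_\sigma(\tau)=(\sigma_i\tau^{\nu_i})_i,\qquad\tau>0.$$
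Let $F(s)=\sum_\alpha F_\alpha s^\alpha$ be a nonzero convergent power series, possibly vector-valued. The weights $\nu\cdot\alpha$ are distinct, and only finitely many lie below any bound. Hence there is a unique $\alpha^*$ of least weight with $F_{\alpha^*}\neq0$. By absolute convergence, the other terms sum to $O(\tau^v)$ for some $v>\nu\cdot\alpha^*$. Thus
$$\lim_{\tau\downarrow0}\frac{F(s_\sigma(\tau))}{s_\sigma(\tau)^{\alpha^*}}=F_{\alpha^*}\quad\text{for every }\sigma.\tag{3}$$

**Step 1: Coordinates on instances.** Write $y=(u,v)\in\mathbb R^{n'}\times\mathbb R^k$. Prescribe the slack functions $\ell_i(y)=b_i-a_i^\top y$ by
$$\ell_i(y)=g_i(u)-\sum_{l=1}^kc_{il}z_l(y)\quad(i\le m'),\qquad \ell_{m'+l}(y)=z_l(y)\quad(l\le k).\tag{4}$$
Here $g_i$ and $z_l$ are affine, and $\partial z/\partial v$ is invertible. Put $\omega=(z,c,f)$ and call the resulting instance $\xi(\omega,g)$. When $k=0$, the variables $v,z,c$ are absent.

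Since $(u,z)$ is an affine coordinate system, every affine function has a unique decomposition of the form in (4). Therefore $(\omega,g)\mapsto\xi(\omega,g)$ is an analytic diffeomorphism onto an open set of instances.

**Step 2: A base point with generic sub-constraints.** Fix $\eta>0$. Let $U$ be the intersection of the dense open sets belonging to the $N$ formulas. Choose $c$ with positive entries so that all $k\times k$ submatrices $M_\gamma$ of
$$M=\begin{bmatrix}-c\\ I_k\end{bmatrix}$$
are invertible.

At $g=0$, the slacks indexed by $\gamma$ are $M_\gamma z$. The map $(z,f)\mapsto(M_\gamma z,f)$ is a linear isomorphism. Hence, for a dense open set of $(z,f)$, all sub-constraints of size $k$ lie in $U$. Choose such a pair within $\eta$ of $z(u,v)=v$, $f=0$.

Every $\varphi_j$ is meromorphic at this instance. Taking a common denominator, we obtain
$$\varphi_j(\xi(\omega,g))=G_j(\omega,g)/H(\omega,g)$$
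almost everywhere on a product $\Omega\times W$ of open Euclidean balls, with $W$ centered at $g=0$ and $H\not\equiv0$. Shrink $\Omega$ so that throughout it $c>0$ and $(z,f)$ stays within $\eta$ of $(v,0)$.

A small positive multiple of $h$ lies in $W$, and $\{H\ne0\}$ is dense. We can therefore fix $(\omega,g)\in\Omega\times W$ such that $H(\omega,g)\ne0$ and some positive multiple of $g$ is within $\eta$ of $h$.

**Step 3: One point per formula.** For $s\in[-1,1]^{m'}$, write $sg=(s_ig_i)_i\in W$. The function $s\mapsto H(\omega,sg)$ is analytic on a connected neighborhood of this cube and is nonzero at $s=\mathbb 1$. Its Taylor series at $0$ is therefore nonzero. By (3), it does not vanish at $s_\sigma(\tau)$ for small $\tau$.

Let $G_j^u$ be the first $n'$ coordinates of $G_j$. Apply (3) to the vector $(H,G_j^u)(\omega,sg)$. It shows that
$$u_j(\sigma,\tau)=\frac{G_j^u}{H}\bigl(\omega,s_\sigma(\tau)g\bigr)$$
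converges in $\mathbb{RP}^{n'}$ to a point $p_j$ that does not depend on $\sigma$.

**Step 4: The points meet all closed cells of $g$.** Let $\sigma$ define a cell of $g$, and let $q$ be any point of that cell. Let $\iota(q)\in\mathbb R^n$ be the point with $u=q$ and $z=0$. It is feasible for $\xi(\omega,s_\sigma(\tau)g)$, and increasing all $z_l$ slightly makes it strictly feasible.

The first observation therefore applies for all small $\tau$. Some index $j$ satisfies the guarantee along a sequence $\tau\downarrow0$. By (4) and $c>0$, feasibility of this candidate implies
$$\sigma_ig_i\bigl(u_j(\sigma,\tau)\bigr)\ge0\qquad(i\le m').$$
So $p_j$ lies in the projective closure of the cell.

In the stable case, we also have $\|u_j(\sigma,\tau)-f^u\|\le C\|\iota(q)-f\|$ for all $q$ in the cell. Thus $p_j\in\mathbb R^{n'}$ and
$$\|p_j-f^u\|\le C\|\iota(q)-f\|.\tag{5}$$

**Step 5: Passing from $g$ to $h$.** Let $\eta\to0$. Any point in a cell of $h$ eventually lies in the cell of $g$ with the same sign vector. By compactness, we may pass to a subsequence on which all $p_j$ converge in $\mathbb{RP}^{n'}$ and the index chosen for each cell of $h$ is constant.

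The weak homogeneous inequalities pass to the limit, so the limit points meet every $K_\sigma$. Since $f\to0$ and $\iota(q)\to(q,0)$, inequality (5) becomes $\|p_j\|\le C\|q\|$ for all $q\in R_\sigma$. ∎

## Appendix B. Proof of Theorem 3.4 (Optimality of CAffNet)

By Lemma 2.1, CAffNet's list with $w=0$ is $1$-stable. This gives the upper bound.

The lower bound is trivial for $k=\min(m,n)$. Otherwise we apply Lemma 3.3, writing $m,n$ for $m',n'$. It suffices to construct $\Phi(m,n)$ cells whose distances $d_\gamma$ from the origin make the intervals $[d_\gamma,Cd_\gamma]$ pairwise disjoint, because each such interval must contain some $\|p_j\|$.

**The arrangement.** Fix $L>C$, and put $t_i=L^{2^i}$ and $\pi_\gamma=\prod_{i\in\gamma}t_i$. Products belonging to distinct sets differ by a factor of at least $L$. For small $\epsilon>0$, define
$$P_u(t)=1-\sum_{j=1}^n\epsilon^{j-1}u_jt^j,\qquad h_i(u)=P_u(t_i)\quad(i=1,\dots,m).$$
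Every polynomial of degree at most $n$ with constant term $1$ equals some $P_u$.

For $\gamma\subseteq\{1,\dots,m\}$ with $r=|\gamma|\le n$, let
$$\sigma_i=(-1)^{|\{l\in\gamma:\,l\le i\}|}.$$
The polynomial $\prod_{l\in\gamma}(1-t/t_l')$ has these signs at the $t_i$ when each $t_l'$ is slightly smaller than $t_l$. Thus $R_\sigma$ is a cell. Let $d_\gamma$ be its distance from the origin. Clearly $d_\emptyset=0$. We claim that, for $r\ge1$,
$$d_\gamma=(1+O(\epsilon))\,\frac{\epsilon^{1-r}}{\pi_\gamma}\qquad(\epsilon\downarrow0).\tag{6}$$

**Upper estimate.** The polynomial $\prod_{l\in\gamma}(1-t/t_l)$ corresponds to a point $u$ in the closure of the cell. Its coordinates satisfy $|u_r|=\epsilon^{1-r}/\pi_\gamma$, $u_j=O(\epsilon^{1-j})$ for $j<r$, and $u_j=0$ for $j>r$. This gives the upper estimate in (6).

**Lower estimate.** Let $u\in R_\sigma$. Let $x_0=0$, and let $x_1<\dots<x_r$ be the nodes $t_l$ with $l\in\gamma$. Consider the divided difference
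$$\Delta=\sum_{q=0}^r\frac{P_u(x_q)}{\prod_{q'\ne q}(x_q-x_{q'})}.$$
The $q$-th numerator has sign $(-1)^q$, and its denominator has sign $(-1)^{r-q}$. All terms therefore have the same sign. The term $q=0$ gives $|\Delta|\ge1/\pi_\gamma$.

On the other hand, the divided difference of $t^j$ is $0$ for $j<r$, is $1$ for $j=r$, and is a constant independent of $\epsilon$ for $j>r$. Hence
$$|\Delta|\le\epsilon^{r-1}(1+O(\epsilon))\|u\|,$$
uniformly in $u$. This proves (6).

**Separation.** For distinct non-empty sets of equal size, the ratio of the larger distance to the smaller tends to a number at least $L>C$. For non-empty sets of different sizes, it tends to infinity. The empty set gives the interval $\{0\}$. All $\Phi(m,n)$ intervals are therefore disjoint for small $\epsilon$. ∎

## Appendix C. Proof of Theorem 3.5 (Cost of Feasibility)

For almost every $A$, all $n\times n$ submatrices are invertible. A non-empty feasible region then has a vertex $A_\gamma^{-1}b_\gamma$. These $\binom mn$ rational formulas give the upper bound.

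The lower bound is trivial for $k=n$. Otherwise we again write $m,n$ for $m',n'$. By Lemma 3.3, it suffices to find at least $\frac1{n+1}\binom mn$ cells with pairwise disjoint projective closures.

**The index sets.** Put $M=m+1$. Partition the $(n+1)$-subsets of $\{0,\dots,m\}$ according to their sum modulo $M$. Some class $\mathcal T$, with residue $a$, satisfies
$$|\mathcal T|\ge\frac1M\binom M{n+1}=\frac1{n+1}\binom mn.$$
Set
$$t_i=\frac{\pi i}M\quad(0\le i\le M),\qquad\delta=\frac\pi{2M},\qquad\psi=\frac{\pi a}M+\delta.$$

**The arrangement.** Let $V$ be the space of real homogeneous polynomials of degree $n+1$ in $(\cos t,\sin t)$. It has dimension $n+2$. A nonzero $P\in V$ has at most $n+1$ zeros in $[0,\pi)$. If it has $n+1$ distinct zeros $r_l$, it is a real multiple of $\prod_l\sin(t-r_l)$.

Let $\kappa(P)$ be $(2\mathrm i)^{n+1}$ times the coefficient of $e^{\mathrm i(n+1)t}$ in $P$. Then
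$$\kappa\Bigl(\prod_l\sin(t-r_l)\Bigr)=e^{-\mathrm i\sum_lr_l}.$$
So $\kappa:V\to\mathbb C$ is real-linear and onto, and $V_\psi=\kappa^{-1}(\mathbb Re^{-\mathrm i\psi})$ has dimension $n+1$. A product of $n+1$ sines lies in $V_\psi$ exactly when $\sum_lr_l\equiv\psi\pmod\pi$.

For $T\in\mathcal T$, define
$$P_T(t)=\pm\prod_{i\in T}\sin\Bigl(t-t_i-\frac\delta{n+1}\Bigr)\in V_\psi.$$
It vanishes at no $t_i$, and we choose the sign so that $P_T(0)>0$. Take linear coordinates $Y$ on $V_\psi$ with $Y_0=P(0)$, and put $h_i(Y)=P(t_i)$ for $1\le i\le m$. The open convex cone
$$O_T=\{P\in V_\psi:P(t_i)P_T(t_i)>0\text{ for }0\le i\le m\}$$
contains $P_T$, so it defines a cell. The projective closure of this cell consists of the classes of nonzero elements of $\overline{O_T}$.

**Disjointness.** Let $P\in O_T$. Since $P(\pi)=(-1)^{n+1}P(0)$, the signs of $P$ and $P_T$ also agree at $t_M=\pi$. Thus, for each $i\in T$, the function $P$ has a zero $t_i+\delta_i$ with $0<\delta_i<\pi/M$.

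Membership in $V_\psi$ gives $\sum_{i\in T}\delta_i\equiv\delta\pmod\pi$. We also have
$$0<\sum_{i\in T}\delta_i<\frac{(n+1)\pi}M\le\pi.$$
Hence $\sum_i\delta_i=\delta$. By continuity, every element of $\overline{O_T}$ has a zero in $[t_i,t_i+\delta]$ for each $i\in T$.

The intervals $[t_i,t_i+\delta]$, $0\le i\le m$, are disjoint subsets of $[0,\pi)$. A projective point common to the closures for $T\ne T'$ would give a nonzero $P$ with at least $|T\cup T'|\ge n+2$ zeros there. This is impossible. ∎

## Appendix D. Proofs of Theorems 3.6 and 3.7 (Short Lists)

### D.1 A Rational Interior Point

**Lemma D.1.** Fix the size of a matrix $B$ and the sign ($+$, $0$ or $-$) of each of its minors. There is a rational map $\rho(B,\beta)$ that is defined and satisfies $B\rho(B,\beta)<\beta$ whenever $B$ has these signs and $Bv<\beta$ is solvable.

*Proof.* We first prove a rational form of Riesz interpolation. Suppose that rational functions $l_1,\dots,l_p$ and $u_1,\dots,u_q$ are defined on a set and satisfy $l_i<u_j$ there. We claim that some rational function lies strictly between the two families on that set.

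If $q=0$, take $1+\sum l_i^2$. If $p=0$, take $-1-\sum u_j^2$. If $1\le p,q\le2$, repeat functions where necessary and take
$$\mu=\frac{u_1u_2-l_1l_2}{\Delta},\qquad\Delta=u_1+u_2-l_1-l_2>0.$$
This works because
$$\mu-l_i=\frac{(u_1-l_i)(u_2-l_i)}\Delta,\qquad u_j-\mu=\frac{(u_j-l_1)(u_j-l_2)}\Delta.$$
For $p\ge3$, use induction on $p+q$. First interpolate between $l_1,l_2$ and all the $u_j$. Then replace $l_1,l_2$ by the resulting function and interpolate again. The case $q\ge3$ is symmetric.

We now use induction on the number of columns of $B$, with nothing to prove for zero columns. The set $J=\{v_1:Bv<\beta\}$ is a non-empty open interval. Put
$$\Lambda^\pm=\{\lambda\ge0:B^\top\lambda=\pm e_1\}.$$
By linear programming duality, $\sup J$ is the minimum of $\lambda^\top\beta$ over the vertices of $\Lambda^+$. Likewise, $\inf J$ is the maximum of $-\lambda^\top\beta$ over the vertices of $\Lambda^-$. An empty $\Lambda^\pm$ gives an infinite endpoint.

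The vertices are the points of $\Lambda^\pm$ supported on linearly independent rows. By the rank criterion and Cramer's rule, the signs of the minors of $B$ determine which supports occur, and the entries of each vertex are signed quotients of minors. Interpolation therefore gives a rational function $v_1\in J$. Apply the induction hypothesis to the remaining columns with right-hand side $\beta-v_1Be_1$. ∎

We next add control of the distance. Choose $\epsilon>0$ with $(1+\epsilon)^3\le C$. Choose a constant matrix $E$ whose rows form a sufficiently fine net of the unit sphere, so that
$$\|v\|\le(1+\epsilon)\max_l(Ev)_l\quad\text{for all }v.$$
Put $\beta=b-Af$. If $\xi$ is strictly feasible and $D>d(\xi)$, then the system $Av<\beta$, $Ev<D\mathbb 1$ is solvable. Hence
$$y(\xi,D)=f+\rho\left(\begin{bmatrix}A\\E\end{bmatrix},\begin{bmatrix}\beta\\D\mathbb 1\end{bmatrix}\right)$$
satisfies
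$$y(\xi,D)\in\mathcal S(\xi),\qquad\|y(\xi,D)-f\|\le(1+\epsilon)D.\tag{7}$$
Here $\rho$ is the map belonging to the signs of the minors of the stacked matrix.

### D.2 Proof of Theorem 3.6 (One Formula of Order $n$)

For $|\gamma|=n$ and invertible $A_\gamma$, let $d_\gamma$ be the distance from $f$ to $\{y:A_\gamma y\le b_\gamma\}$. If all these $A_\gamma$ are invertible and $\xi$ is feasible, Lemma 2.1 gives $d(\xi)=\max_\gamma d_\gamma$.

Choose an integer $p\ge1$ with $\binom mn^{1/p}\le1+\epsilon$, and put
$$D=(1+\epsilon)\Bigl(\sum_{|\gamma|=n}d_\gamma^p\Bigr)^{1/p}.$$
Define $\varphi=f$ if $Af\le b$ or some $A_\gamma$ is singular. Otherwise define $\varphi=y(\xi,D)$. For feasible instances in the second case, $d<D\le(1+\epsilon)^2d$. By (7), the list consisting of $\varphi$ alone is $C$-stable.

It remains to check the order. Let $U$ consist of the triples $(A_\gamma,b_\gamma,f)$ with $n$ rows such that:

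- every minor of $\begin{bmatrix}A_\gamma\\E\end{bmatrix}$ that is not the zero polynomial in $A_\gamma$ is nonzero;
- no constraint is tight at $f$;
- the semialgebraic function $d_\gamma$ is analytic nearby.

This set is dense and open. Consider an instance all of whose sub-constraints of size $n$ lie in $U$. Each minor of the stacked matrix involves at most $n$ rows of $A$, so its sign is locally constant. Either $Af<b$ throughout a neighborhood, or some constraint is violated throughout a neighborhood. In the first case $\varphi=f$. In the second case $D$ is positive and analytic, and $\varphi$ is a fixed rational expression in $(\xi,D)$. In both cases $\varphi$ is meromorphic at the instance. ∎

### D.3 Proof of Theorem 3.7 (Constant Constraint Matrix)

**Feasibility.** For fixed $A$, use the single rational function $\rho(A,b)$.

**Stable upper bound.** Discard zero rows, which impose nothing on a feasible instance. For each non-empty set $\gamma$ of independent rows, define
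$$\delta_\gamma(\beta)=\min\{\|v\|:A_\gamma v\le\beta_\gamma\},\qquad\delta(\beta)=\max_\gamma\delta_\gamma(\beta).$$
These functions are finite and convex, hence continuous, and they are positively homogeneous. By Lemma 2.1, $d(\xi)=\delta(b-Af)$ on feasible instances.

For $\beta\ge-\mathbb 1$, we have $\delta_\gamma(\beta)\le\|A_\gamma^\dagger\mathbb 1\|$. All minimizers thus lie in one fixed ball. Consequently, replacing each $\beta_i$ by $\min(\beta_i,R)$ does not change $\delta$, for a sufficiently large constant $R$. It follows that $\delta$ extends to a continuous function of the variables $1/(2+\beta_i)\in[0,1]$.

On the face $\beta_j=-1$ of this cube, $\delta\ge1/\|a_j\|>0$. By the Weierstrass theorem, there is a polynomial $Q_j$ in these variables with
$$\delta<Q_j<(1+\epsilon)\delta$$
on that face. Viewing $Q_j$ as a rational function of $\beta$, put
$$D_j(\beta)=-\beta_j\,Q_j\bigl(\beta/(-\beta_j)\bigr).$$
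On a feasible instance with $\beta_j=\min_i\beta_i<0$, we obtain $d<D_j<(1+\epsilon)d$. If no $\beta_i$ is negative, then $f$ is feasible. By (7), the rational list
$$f,\ y(\xi,D_1),\ \dots,\ y(\xi,D_m)$$
is $C$-stable.

**Stable lower bound.** Choose $v_0$ with $Av_0\le-\mathbb 1$. Every instance with this $A$ is strictly feasible. Consider a $C$-stable rational list. By the first observation in Appendix A, its guarantee holds wherever its denominators are nonzero.

Fix $f$ so that no denominator vanishes identically in $\beta=b-Af$. Apply (3) to the numerator and denominator of the rational function $\|\varphi_j-f\|^2$, along $\beta=s_\sigma(\tau)$. For each $j$, either $\varphi_j-f$ vanishes identically in $\beta$, or
$$\|\varphi_j-f\|=\Theta(\tau^{\chi_j})$$
for an exponent $\chi_j$ that does not depend on $\sigma$.

If all signs are positive, then $d=0$. So some $\varphi_j-f$ vanishes identically. If only $\sigma_i$ is negative, then $f+\tau^{\nu_i}v_0$ is feasible, and
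$$\frac{\tau^{\nu_i}}{\|a_i\|}\le d\le\tau^{\nu_i}\|v_0\|.$$
So some formula has $\chi_j=\nu_i$. The exponents $\nu_1,\dots,\nu_m$ are distinct, and the list therefore has at least $m+1$ members. ∎
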